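# A Universal Add-On Algorithm for Convex Optimization Over Steerable Consensus Networks With Unknown Dynamics and Unsynchronized Clocks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We give one randomized local rule that turns a consensus network into a distributed optimizer without a model of the network. Each agent uses only its own position, subgradients of its own cost, private coins and a private clock. The rule sends no messages and needs no identifiers. We assume that the network's transients decay at least like $t^{-2}$, that every agent can steer the agreement value with a nondegenerate gain of fixed but unknown orientation, and that the gaps between clock ticks are bounded. The costs are convex, and either each has a nonempty bounded set of minimizers, or all are Lipschitz and their sum has a minimizer. Then all positions converge almost surely to one minimizer of the sum. With exact position readings and exponentially decaying transients, the objective error is $O(k^{-1/2}\ln^{11/2}k)$ at time $k$. With persistent zero-mean sub-Gaussian noise in the rule's readings, longer waiting times give $O(k^{-1/8}\ln^{15/4}k)$. The result covers mixed first- and second-order agents on unbalanced, uniformly jointly strongly connected digraphs with bounded delays. It also covers all linear time-invariant consensus networks with nonsingular steady-state gains. The rates are asymptotic.

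**INDEX TERMS** Distributed optimization, heterogeneous multi-agent systems, unknown dynamics, nonuniform stepsizes, asynchronous clocks.

## I. INTRODUCTION

Consensus protocols are available for many kinds of agents and networks. Since the distributed subgradient method [4], much work has asked whether the agreement point can also be made to minimize a sum of private costs. For physical agents this question is usually answered one model class at a time, with a new controller and a new proof for each.

One line of work keeps the exchanged information to a minimum. In [2], [3], agents use only their neighbors' states and generate their stepsizes from their own trajectories. Mo, Li and Huang [1] carried this idea to networks mixing first- and second-order agents. Their stepsizes are never communicated, yet the ratios between them tend to one because the agents observe nearly the same motion. Their theorem requires balanced weights, known dynamics and simultaneous updates, and they leave delays to future work.

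Other methods remove some of these requirements by exchanging more data. Subgradient-push [5] uses out-degrees and an extra variable. Row-stochastic methods on fixed graphs exchange estimates of a left eigenvector [6], also for heterogeneous linear agents [7]. The recent PULM method [8] handles arbitrary uniformly connected switching without out-degrees, using indices, the network size, synchronous rounds and an extra message entry per agent. Unknown control directions are treated in [9] through a communicated reference signal. Anonymous directed dynamic networks can be counted in linear time given leaders, out-degrees and unrestricted messages [10]. Without out-degrees, deterministic anonymous agents cannot even average [11], although they can approximate the average by exchanging random variables [12].

This paper asks whether the ability to reach consensus is already enough for optimization. We show that it is, provided transients decay fast enough and every agent can steer the agreement value. The contributions are as follows.

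1. Compared with [1]–[3], [7], [9], the network is a black box described by two input–output conditions. It may be nonlinear, delayed and unbalanced, and it may react adversarially to the past. The same rule serves every such network (Theorem 1).
2. Compared with [5], [6], [8], [10], [12], nothing is transmitted beyond what the consensus protocol already uses. The agents know neither their number, their degrees, the orientation of their actuators nor the global time. Their clocks may drift arbitrarily, subject to bounded gaps.
3. For the convex costs of Assumption 1, which may be nonsmooth, the actual positions converge to a single minimizer. With exact readings and exponential consensus, the rate is that of the centralized subgradient method up to logarithms. A polynomial rate survives persistent reading noise.
4. Section IV removes balance and synchrony from the setting of [1] and adds bounded delays. It also shows that neither the coins nor the influence of every agent can be dispensed with.

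To our knowledge, no earlier result gives exact optimization under this information pattern.

The starting point is the observation in [1]–[3] that shared motion can synchronize private stepsizes. We let that motion do two more jobs: it tells an agent when it can act alone, and it shows the agent what its action achieved. Several ingredients are borrowed. Signaling by movement appears in [13], and contention by random beeps in [14]. The debt variable below is a form of error feedback [15]. Searching through a dense list of gains goes back to [16], and the last-iterate estimate adapts an idea of [17].

*Notations:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\otimes$ is the Kronecker product, and $\mathbf 1$ is the all-ones vector. We write $\partial f$ for the subdifferential and fix a unit vector $\omega\in\mathbf R^q$. Constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$, and the meaning of "large", may depend on the run unless they are called deterministic.

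## II. PRELIMINARIES

Weights $a_{ij}(k)\ge0$ define a digraph on $\{1,\dots,n\}$ with an edge from $j$ to $i$ when $a_{ij}(k)>0$. A sequence of digraphs is *uniformly jointly strongly connected* if, for some $B_0$, the union over any $B_0$ consecutive steps is strongly connected. Graphs appear only in Section IV.

A coin is *fair* if it shows heads with probability $1/2$ conditionally on everything determined before it is tossed. In a time window, we may *prescribe* outcomes for some coins. Whether a coin is prescribed, and with which outcome, must be determined before the toss. The window *complies* if all its prescribed coins show their prescribed outcomes.

**Lemma 1:** Consider $J$ disjoint deterministic windows, each containing at most $K$ prescribed fair coins. The probability that none complies is at most $(1-2^{-K})^J$.

*Proof:* Add dummy fair coins so that each window has exactly $K$. By successive conditioning, each window complies with probability at least $2^{-K}$ given its past. Multiply the complementary bounds. ∎

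## III. MAIN RESULTS

Consider $n$ agents in discrete time $k=0,1,\dots$. Agent $i$ has a position $x_i(k)\in\mathbf R^q$ and an additional input $d_i(k)\in\mathbf R^q$ with $\|d_i(k)\|\le1$. The agents already run some consensus protocol. Their dynamics, this protocol and the graph together form a causal mechanism, the *network*, which produces positions from inputs.

Agent $i$ acts only at the ticks of its own clock, which form a subset of the time steps. At a tick it measures $x_i(k)+\nu_i(k)$, where $\nu_i(k)$ is noise. It may then evaluate a subgradient of its cost, toss fair coins and choose $d_i(k)$. At all other times $d_i(k)=0$. The network and the clocks may depend on the entire past, including earlier coins. The goal is to drive all positions to a common minimizer of

$$f(s)=\sum_{i=1}^n f_i(s),\qquad s\in\mathbf R^q. \tag{1}$$

**Assumption 1:** Each $f_i:\mathbf R^q\to\mathbf R$ is convex, and the set $X$ of minimizers of $f$ is nonempty. Either (a) every $f_i$ has a nonempty bounded set of minimizers, or (b) every $f_i$ is Lipschitz.

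**Assumption 2:** On every run there are vectors $z(k)$ and $h_j(k)$, constants $C,c>0$, orthogonal matrices $U_j$, and a bounded nonnegative function $\kappa(t)=O(t^{-2})$ with the following properties. Writing $D(s)=\sum_j\|d_j(s)\|$, for all $i,j,k$,

$$\|x_i(k)-z(k)\|\le\kappa(k)+\sum_{s<k}\kappa(k-s)D(s), \tag{2}$$

$$z(k+1)=z(k)+\sum_j h_j(k),\qquad \|h_j(k)\|\le C\|d_j(k)\|,\qquad h_j(k)^TU_jd_j(k)\ge c\|d_j(k)\|^2. \tag{3}$$

**Assumption 3:** There is a deterministic integer $B$ such that every agent has a tick in any $B$ consecutive time steps.

**Assumption 4:** One of the following cases holds.

- **(E)** The measurements are exact, and $\kappa(t)=O(\rho^t)$ for some $\rho\in(0,1)$.
- **(N)** There is a deterministic $\varsigma$ such that $\mathbb E[\exp(\theta^T\nu_i(k))\mid\text{past}]\le\exp(\varsigma^2\|\theta\|^2/2)$ for all $\theta\in\mathbf R^q$. The past consists of everything determined before the measurement.

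*Remark 1:* Condition (2) says that the positions settle on an agreement value $z$. Condition (3) says that $z$ moves only in response to inputs and that each agent can steer it. The agents know none of the quantities in these conditions. The conditions are pathwise, so $z(k)$ may even depend on the future of the run. Assumption 1(a) is the cost assumption of [1] without differentiability. Case (N) includes case (E). Its noise affects only the measurements of the added rule, not the underlying consensus loop.

We now state the algorithm, omitting the agent index. Put

$$\beta(p)=p^{-1/2},\qquad \alpha(p)=p^{-1/2}\ln^{-3}p,\qquad m_r=\lceil\ln^2r\rceil,\qquad \tau_r=\begin{cases}\lceil\ln^2r\rceil&\text{in case (E)},\\ r^3&\text{in case (N)}.\end{cases}$$

Fix a list of orthogonal $q\times q$ matrices, every tail of which is dense in the orthogonal group. For $q=1$, take $1,-1,1,-1,\dots$.

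An agent keeps a round number $r\ge3$, a counter $p\ge3$, a *debt* $e\in\mathbf R^q$ and a matrix $Q$ from the list. Initial values are arbitrary, deterministic, and may differ between agents. Round $r$ consists of $m_r$ *slots* and is followed by round $r+1$. The first $m_r-1$ slots are *test slots*.

A slot $[a,b)$ starts at a tick $a$ and ends $\tau_r$ ticks later, at $b$. Its *reading* $\hat x(b)$ is the average of the measurements at the last $\lceil\tau_r/2\rceil$ ticks in $(a,b]$. Its *displacement* is $\Delta=\hat x(b)-\hat x(a)$, with an arbitrary initial reading. The slot is *loud* if $\|\Delta\|>r^{-1}$.

**Algorithm 1**

1. *At the start of a round,* toss a round coin and become a *candidate* for this round on heads. Mark the round *free*.
2. *At the start of a slot,* toss a slot coin. If it shows heads and the agent is a candidate, act as follows. In a test slot, apply the *probe* $d=r^{-1.2}\omega$. In the last slot, if the round is still free, apply the *push* $d=\beta(p)Q\hat e$. Here $\hat e=e/\|e\|$, or $\hat e=\omega$ if $e=0$. In all other cases, and at all other times, $d=0$.
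3. *At the end of a slot without an own input,* if $\|\Delta\|>r^{-1.3}$, mark the round as not free.
4. *At the end of a slot with an own push,* set $e\leftarrow e-\Delta$. If $\Delta^T\hat e<\beta(p)/\sqrt{\ln p}$, where $\hat e$ is the direction used in the push, replace $Q$ by the next matrix in the list.
5. *At the end of a loud slot whose predecessor was not loud,* take $g\in\partial f_i(\hat x)$ at the new reading. Shorten $g$ to length $\ln p$ if it is longer. Set $e\leftarrow e-\alpha(p)g$ and then $p\leftarrow p+1$.

Steps 3–5 are executed in this order, before the next slot starts.

*Remark 2:* The probes ensure that pushes eventually occur one at a time. Every agent then notices each push exactly once, so the counters $p_i$ advance together whatever the clocks do. A pushing agent deducts from its debt the displacement that actually occurred. Hence $z+\sum_ie_i$ is almost unchanged by a push, whatever the unknown gain, and performs a subgradient step on $f$ in Step 5.

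Assumptions 1–4 are in force for the rest of this section. Define

$$\lambda(k)=\begin{cases}k/\ln^4k&\text{(E)},\\ (k/\ln^2k)^{1/4}&\text{(N)},\end{cases}\qquad \ell(k)=\begin{cases}\lceil\ln^2k\rceil&\text{(E)},\\ \lceil\lambda(k)^3\rceil&\text{(N)},\end{cases}\qquad L(k)=\ell(k)\lceil\ln^2k\rceil.$$

We omit the argument $k$ when it is clear. Note that $\lambda L=\Theta(k)$ and $\ln\lambda=\Theta(\ln k)$.

Round $r$ lasts between $m_r\tau_r$ and $Bm_r\tau_r$ steps. Summing these bounds shows that every round meeting $[k/2,2k]$ has $r=\Theta(\lambda)$ and $\tau_r=\Theta(\ell)$, with deterministic constants. So there is a deterministic integer $\Lambda$ such that, for large $k$, the slots and rounds meeting $[k/2,2k]$ satisfy

$$\ell/\Lambda\le\text{slot length}\le\Lambda\ell,\qquad L/\Lambda\le\text{round length}\le\Lambda L. \tag{4}$$

In both cases of Assumption 4, for each fixed $\epsilon>0$,

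$$\kappa(k)+\sum_{t\ge\epsilon\ell}\kappa(t)=O(\lambda^{-2}). \tag{5}$$

**Lemma 2:** Almost surely, the slots $[a,b)$ of any agent $i$ satisfy, for large $b$,

$$\|\hat x_i(b)-z(b)\|=O\Big(\lambda(b)^{-1.4}+\sum_{a<s<b}D(s)\Big). \tag{6}$$

*Proof:* In case (N), the noise in a reading of round $r$ is an average of at least $r^3/2$ sub-Gaussian martingale differences. Its norm exceeds $r^{-1.4}$ with probability at most $2q\exp(-c'r^{0.2})$ for some $c'>0$. Each round has $m_r$ readings, so by the Borel–Cantelli lemma this happens only finitely often.

Every measurement time $t$ used in the reading satisfies $a+\tau_r/2\le t\le b$. Apply (2) at time $t$. By (5), the term $\kappa(t)$ and the inputs at times $s\le a$ contribute $O(\lambda^{-2})$. Later inputs contribute $O(\sum_{a<s<b}D(s))$, and by (3) the same quantity bounds $\|z(t)-z(b)\|$. Averaging over $t$ gives (6). ∎

**Lemma 3:** There is a constant $A$ such that, almost surely, for all large $k$:

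(i) at most one push occurs in $[k,k+10\Lambda\ell]$;

(ii) every agent pushes at least once in $[k,k+AL\ln k]$.

*Proof:* (i) The interval $[k-L/(2\Lambda),k)$ contains $\Omega(\ln^2k)$ disjoint windows of the form $[w,w+5\Lambda\ell)$. Fix an agent $j$. In each window, prescribe heads for the first slot coin that $j$ tosses at or after $w+2\Lambda\ell$. Prescribe tails for all other slot coins of all agents.

By (4), each window has at most $n(5\Lambda^2+1)$ prescribed coins. By Lemma 1, the probability that no window complies is $\exp(-\Omega(\ln^2k))$, with a deterministic constant. This is summable. Thus, almost surely, for all large $k$ and every $j$, some window complies.

Suppose two pushes occur in $[k,k+10\Lambda\ell]$. Pushes of a single agent are at least $L/\Lambda-\Lambda\ell$ apart, so the two pushes belong to different agents $i$ and $j$. Both are candidates, and by (4) the test slots of each of their rounds cover $[k-L/(2\Lambda),k)$.

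Take a window that complies for $j$. Its only input is a probe of $j$ at some time $s\in[w+2\Lambda\ell,w+3\Lambda\ell]$. Let $S_1$ be the slot of agent $i$ containing $s$, and let $S_0$ and $S_2$ be the slots just before and after it. All three lie in the window. Applying (6) to $S_0$ and $S_2$ gives

$$\Delta(S_1)+\Delta(S_2)=h_j(s)+O(\lambda^{-1.4}).$$

By (3), $\|h_j(s)\|\ge c\|d_j(s)\|=\Omega(\lambda^{-1.2})$. Hence one of these two displacements exceeds the threshold $\Theta(\lambda^{-1.3})$ of Step 3. Agent $i$ gave no input in either slot, so its round is not free. This contradicts its push.

(ii) Fix $i$ and take consecutive windows $[w,w+4\Lambda L)$ starting at $k$. In each, select the first round that $i$ starts at or after $w+2\Lambda L$. By (4), this round lies within the window. Prescribe heads for its round coin and for the coin of its last slot. Prescribe tails for all other round coins in the window.

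At most $K=n(4\Lambda^2+1)+1$ coins are prescribed per window. Among $\lceil2^{K+1}\ln k\rceil$ windows, one complies except with probability at most $k^{-2}$. So, almost surely, one complies for all large $k$.

In a complying window, all rounds begun before $w$ end by $w+\Lambda L$. From then on, the only inputs in the window belong to the selected round. Consider one of its test slots without a probe. This slot contains no input, and its predecessor contains none except possibly at its first instant. By (6), the displacement is $O(\lambda^{-1.4})$, which is below the threshold of Step 3. The round stays free, and $i$ pushes. ∎

List the times of all pushes as $k_1\le k_2\le\cdots$. Let $j(N)$ be the agent making the $N$th push, and let $\Delta^N$ be the displacement of its push slot. Let $e_i^N$ and $p_i^N$ be the debt and counter of agent $i$ at time $k_N$. Put $z_N=z(k_N)$.

**Lemma 4:** Almost surely, the following hold for large $N$, with $\lambda=\lambda(k_N)$.

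(i) $N=O(\lambda)$ and $\lambda=O(N\ln N)$. If the next push of agent $j(N)$ has index $N'$, then $N'-N=O(\ln N)$.

(ii) Each agent executes Step 5 exactly once in $[k_N,k_{N+1})$, at a time later than $k_N$. Thus $p_i^N=N+c_i$ for constants $c_i$.

(iii) Both $\Delta^N$ and $z_{N+1}-z_N$ equal $h_{j(N)}(k_N)+O(N^{-1.1})$.

(iv) The reading $\xi_i^N$ used in that execution of Step 5 is within $O(N^{-1/2})$ of $z_N$. So is $x_i(k)$ for $k_N\le k\le k_{N+1}$.

*Proof:* Write $k=k_N$. An agent pushes at most once per round, so $N=O(\lambda)$. By Lemma 3(ii), the interval $[k/2,k]$ contains $\Omega(k/(L\ln k))=\Omega(\lambda/\ln\lambda)$ pushes. Consecutive pushes of one agent are $O(L\ln k)$ steps apart, and such an interval meets $O(\ln k)$ rounds of each agent. This proves (i).

An interval of length $O(L\ln k)$ near $k$ contains $O(\ln^3k)$ probes. Their total size is $O(\lambda^{-1.1})$. Consequently, by (6), a slot with no push after its first instant has a reading within $O(\lambda^{-1.1})$ of the value of $z$ at its end.

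Fix an agent. If neither a slot nor its predecessor contains a push, the slot's displacement is $O(\lambda^{-1.1})$. Such a slot is not loud.

Now let $S_1$ be the agent's slot containing $k_N$, and let $S_2$ be the next slot. By Lemma 3(i), no other push occurs in these slots or in the two slots on either side. Therefore

$$\Delta(S_1)+\Delta(S_2)=h_{j(N)}(k_N)+O(\lambda^{-1.1}).$$

A counter increases at most once per slot, so $p_{j(N)}^N=O(\lambda\ln^2\lambda)$. By (3), $\|h_{j(N)}(k_N)\|=\Omega(\lambda^{-1/2}/\ln\lambda)$. Thus at least one of $S_1,S_2$ is loud, while the slots adjacent to this pair are not. The pair triggers Step 5 exactly once, at a time in $(k_N,k_N+2\Lambda\ell]$. No slot outside such pairs triggers it. This proves (ii).

For the pushing agent, the push occurs at the first instant of $S_1$. Both readings that define $\Delta^N$ are therefore accurate to $O(\lambda^{-1.1})$. All other inputs in $[k_N,k_{N+1})$ are probes. Together with (3) and $N=O(\lambda)$, this gives (iii).

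By (ii), the push has size $O(N^{-1/2})$. So $z$ stays within $O(N^{-1/2})$ of $z_N$ on $[k_N,k_{N+1}]$, and (6) gives the claim for $\xi_i^N$. For the positions, use (2). Inputs more than $\ell$ steps old contribute $O(\lambda^{-2})$ by (5). The more recent inputs are probes and at most the $N$th push. This proves (iv). ∎

Put $\alpha_N=\alpha(N)$ and $\gamma_N=(\ln N/N)^{1/2}$.

**Lemma 5:** Almost surely, $\|e_j^N\|=O(\gamma_N)$ for every agent $j$.

*Proof:* We first show that agent $j$ changes $Q$ only finitely often. Otherwise it uses, at arbitrarily late pushes, a matrix with $\|U_jQ-I\|\le c/(2C)$. For such a push, write $p=p_j^N$ and $h=h_j(k_N)$. By (3),

$$h^T\hat e\ge h^TU_jQ\hat e-\|h\|\,\|U_jQ-I\|\ge c\beta(p)/2.$$

By Lemma 4(iii), $(\Delta^N)^T\hat e\ge\beta(p)/\sqrt{\ln p}$ once $N$ is large. A sufficiently late matrix of this kind is therefore never replaced, which is a contradiction.

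It follows that all late pushes of agent $j$ pass the test in Step 4:

$$(\Delta^N)^T\hat e\ge\delta_N:=\beta(p_j^N)\big/\sqrt{\ln p_j^N}=\Theta\big((N\ln N)^{-1/2}\big).$$

Also $\|\Delta^N\|\le C_1N^{-1/2}$ for some $C_1$. With $E=\|e_j^N\|$, we get

$$\|e_j^N-\Delta^N\|^2\le E^2-2E\delta_N+C_1^2/N.$$

If $E\ge C_1^2/(N\delta_N)$, then $\|e_j^N-\Delta^N\|\le E-\delta_N/2$ for large $N$. Otherwise $\|e_j^N-\Delta^N\|=O(\gamma_N)$.

Let $N'$ be the index of the next push of $j$. In between, Step 5 is executed $O(\ln N)$ times, each time changing the debt by $O(N^{-1/2}\ln^{-2}N)$. The total change is $o(\delta_N)$. Moreover, $\gamma_N-\gamma_{N'}=o(\delta_N)$. Hence, for some constant $C_2$ and all late pushes of $j$,

$$\|e_j^{N'}\|-C_2\gamma_{N'}\le\max\big\{\|e_j^N\|-C_2\gamma_N-\delta_N/4,\ 0\big\}.$$

By Lemma 4(i), the $t$th push of $j$ has index $O(t\ln t)$. So the sum of $\delta_N$ over the pushes of $j$ diverges. Thus $\|e_j^N\|\le C_2\gamma_N$ at all its late pushes. Between consecutive pushes the debt changes by $O(N^{-1/2})$, which gives the bound for all $N$. ∎

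**Theorem 1:** Under Assumptions 1–4, Algorithm 1 has the following properties almost surely. All inputs tend to zero, and there is a point $x^*\in X$ such that $x_i(k)\to x^*$ for every $i$. Moreover,

$$f(x_i(k))-\min f=\begin{cases}O\big(k^{-1/2}\ln^{11/2}k\big)&\text{in case (E)},\\[2pt] O\big(k^{-1/8}\ln^{15/4}k\big)&\text{in case (N)}.\end{cases} \tag{7}$$

*Proof:* Fix a run on which Lemmas 2–5 hold. The inputs vanish because $r$ and $p$ tend to infinity.

First, we identify the recursion that the agents carry out. Let $g_i^N$ be the possibly shortened subgradient taken at $\xi_i^N$. For large $N$, Lemma 4(ii) gives

$$\sum_ie_i^{N+1}=\sum_ie_i^N-\Delta^N-\sum_i\alpha(N+c_i)g_i^N.$$

Define $\zeta_N=z_N+\sum_ie_i^N$. We have $\alpha(N+c_i)-\alpha_N=O(\alpha_N/N)$ and $\|g_i^N\|=O(\ln N)$. By Lemma 4(iii), the unknown displacement cancels, leaving

$$\zeta_{N+1}=\zeta_N-\alpha_N\sum_ig_i^N+\eta_N,\qquad\|\eta_N\|=O(N^{-1.1}). \tag{8}$$

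By Lemmas 4(iv) and 5,

$$\|\xi_i^N-\zeta_N\|+\max_{k_N\le k\le k_{N+1}}\|x_i(k)-\zeta_N\|=O(\gamma_N). \tag{9}$$

Note that $\sum_N\alpha_N=\infty$, whereas $\alpha_N\gamma_N=N^{-1}\ln^{-5/2}N$ is summable. Also, $\alpha_N^2$ and $\|\eta_N\|$ are both $O(\alpha_N\gamma_N)$.

Next, we show that $\zeta_N$ is bounded under Assumption 1(a). Fix $\bar x\in X$. Each $f_i$ has bounded sublevel sets. So there is $M$ such that $f_i(\xi)\ge f_i(w)$ whenever $\|\xi-\bar x\|\ge M$ and $\|w-\bar x\|\le1$. For a nonzero $g\in\partial f_i(\xi)$, the choice $w=\bar x+g/\|g\|$ in the subgradient inequality gives

$$g^T(\xi-\bar x)\ge\|g\|.$$

This inequality also holds for $g=0$ and is preserved by shortening $g$.

Suppose $N$ is large and $\|\zeta_N-\bar x\|\ge M+1$. By (9), $(g_i^N)^T(\zeta_N-\bar x)\ge\|g_i^N\|/2$. Put $\Gamma=\sum_i\|g_i^N\|$, so that $\alpha_N\Gamma\le1$ for large $N$. Then

$$\Big\|\zeta_N-\alpha_N\sum_ig_i^N-\bar x\Big\|^2\le\|\zeta_N-\bar x\|^2-\alpha_N\Gamma+\alpha_N^2\Gamma^2\le\|\zeta_N-\bar x\|^2.$$

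Hence, for all large $N$,

$$\|\zeta_{N+1}-\bar x\|\le\max\{\|\zeta_N-\bar x\|,\,M+2\}+\|\eta_N\|.$$

Since $\sum_N\|\eta_N\|<\infty$, the sequence $\zeta_N$ is bounded.

Under either part of Assumption 1, the $f_i$ are now Lipschitz on a convex neighborhood of all the $\zeta_N$ and $\xi_i^N$. Their subgradients there are bounded, so shortening eventually stops. The subgradient inequality and (9) give, uniformly in $w\in\mathbf R^q$,

$$\sum_i(g_i^N)^T(\zeta_N-w)\ge f(\zeta_N)-f(w)-O(\gamma_N).$$

Expanding (8), we obtain

$$\|\zeta_{N+1}-w\|^2\le\|\zeta_N-w\|^2-2\alpha_N\big(f(\zeta_N)-f(w)\big)+O(\alpha_N\gamma_N)\big(1+\|\zeta_N-w\|\big). \tag{10}$$

For $w\in X$, each step multiplies $1+\|\zeta_N-w\|^2$ by at most $1+O(\alpha_N\gamma_N)$. So $\zeta_N$ is bounded under Assumption 1(b) as well.

We now prove convergence. Put $\phi_N=f(\zeta_N)-\min f$. By (10), $\|\zeta_N-w\|$ converges for every $w\in X$, and $\sum_N\alpha_N\phi_N<\infty$. Since $\sum_N\alpha_N=\infty$, some subsequence of $\zeta_N$ converges to a point $x^*\in X$. Taking $w=x^*$ shows that the whole sequence converges to $x^*$. By (9), $x_i(k)\to x^*$.

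Finally, we estimate the rate. Fix a large $N$, and choose $J$ with $N/4<2^J\le N/2$. For $0\le t\le J$, define

$$\mu_t=\min\{\phi_s:\ N-2^t<s\le N\}.$$

Then $\mu_0=\phi_N$. The summability of $\alpha_s\phi_s$ gives $\mu_J=O(1/(N\alpha_N))$.

For $1\le t\le J$, let $s_0$ attain $\mu_t$. If $s_0>N-2^{t-1}$, then $\mu_{t-1}=\mu_t$. Otherwise, sum (10) from $s_0$ to $N$ with $w=\zeta_{s_0}$:

$$2\sum_{s=s_0}^N\alpha_s(\phi_s-\mu_t)=O(2^t\alpha_N\gamma_N).$$

Every summand is nonnegative, and each of the last $2^{t-1}$ is at least $\alpha_N(\mu_{t-1}-\mu_t)$. In both cases, therefore, $\mu_{t-1}-\mu_t=O(\gamma_N)$ uniformly in $t$. Summing over $t$ gives

$$\phi_N=O\Big(\frac1{N\alpha_N}+\gamma_N\ln N\Big)=O(N^{-1/2}\ln^3N).$$

By (9), the same bound holds for $f(x_i(k))-\min f$ when $k_N\le k\le k_{N+1}$. By Lemma 4(i), it is $O(\lambda(k)^{-1/2}\ln^{7/2}k)$. Substituting the two values of $\lambda$ yields (7). ∎

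*Remark 3:* The theorem does not bound the initial transient. The probabilities in Lemma 3 are exponentially small in $n\Lambda^2$, so the regime described by (7) may begin very late. We do not claim that the logarithmic factors or the exponent $1/8$ are optimal.

## IV. EXAMPLES

The examples are analytical. The first two verify Assumption 2 for broad classes of networks. The third shows what cannot be removed.

### A. EXAMPLE 1: FIRST- AND SECOND-ORDER AGENTS

As in [1], let $0<T<1$. A second-order agent obeys

$$x_i(k+1)=x_i(k)+Tv_i(k),\qquad v_i(k+1)=v_i(k)+Tu_i(k).$$

A first-order agent obeys $x_i(k+1)=x_i(k)+Tu_i(k)$, and we set $v_i=0$ for it. With $y_i=x_i+v_i$, consider the protocol

$$u_i(k)=-v_i(k)+\sum_{j\ne i}a_{ij}(k)\big[y_j(k-\theta_{ij}(k))-y_i(k)\big]+b_i(k). \tag{11}$$

Here $\theta_{ij}(k)\in\{0,\dots,\bar\theta\}$ are delays, and $b_i(k)$ is an unknown actuator response to $d_i(k)$. We assume

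$$\|b_i(k)\|\le C_0\|d_i(k)\|,\qquad b_i(k)^TU_id_i(k)\ge c_0\|d_i(k)\|^2$$

for some $C_0,c_0>0$ and orthogonal $U_i$. This allows saturation and any fixed nonsingular input matrix.

**Corollary 1:** Suppose the graphs are uniformly jointly strongly connected. Suppose also that, for some $\sigma>0$, every positive $Ta_{ij}(k)$ and every $1-T\sum_ja_{ij}(k)$ is at least $\sigma$. Then (11) satisfies Assumption 2 with exponentially decaying $\kappa$. Under Assumptions 1, 3 and 4, the conclusions of Theorem 1 hold, and all velocities tend to zero almost surely. The weights need not be balanced, and the weights and delays may depend on the states.

*Proof:* We combine the change of variables of [1] with the usual augmentation for delays [18]. Fix a run. Every agent satisfies

$$y_i(k+1)=\Big(1-T\sum_ja_{ij}(k)\Big)y_i(k)+T\sum_ja_{ij}(k)y_j(k-\theta_{ij}(k))+Tb_i(k).$$

Second-order agents also satisfy $x_i(k+1)=(1-T)x_i(k)+Ty_i(k)$.

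Stack all the values $y_i(k),\dots,y_i(k-\bar\theta)$ and the second-order positions into $Y(k)$. Then $Y(k+1)$ equals $(\Phi(k)\otimes I_q)Y(k)$ plus the inputs $Tb_i(k)$ in the current $y_i$ coordinates. The matrix $\Phi(k)$ is row-stochastic, and its positive entries are at least $\sigma_0=\min\{\sigma,T,1-T\}$.

Propagate the unit vector of the current $y_j$ coordinate through these matrices, starting at any time. A current $y_i$ coordinate that becomes positive stays positive. Its delayed copies are positive $\bar\theta$ steps later, and the coordinate $x_i$ is positive one step later. By joint connectivity, the set of agents with a positive current coordinate grows within every $\bar\theta+B_0$ steps until it contains everyone.

Hence, with $J=n(\bar\theta+B_0)$, each product of $J$ consecutive matrices has all entries at least $\sigma_0^J$ in the columns of the current $y_j$ coordinates. Such a product shrinks the difference between the largest and smallest entries of any vector by the factor $1-\sigma_0^J$. It follows that

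$$\|\Phi(k-1)\cdots\Phi(s)-\mathbf1\pi(s)^T\|=O(\rho^{k-s})$$

uniformly in $s$, for some $\rho<1$ and stochastic vectors $\pi(s)$. These vectors satisfy $\pi(s)^T=\pi(s+1)^T\Phi(s)$. Their entries $\pi_j(s)$ at the current $y_j$ coordinates are at least $\sigma_0^J$.

Set $z(k)=(\pi(k)^T\otimes I_q)Y(k)$. Then (3) holds with $h_j(k)=T\pi_j(k+1)b_j(k)$. Variation of constants gives (2) for every block of $Y(k)$. Since the inputs vanish, $v_i=y_i-x_i\to0$. ∎

### B. EXAMPLE 2: LINEAR CONSENSUS NETWORKS OF ANY ORDER

Let $\chi$ collect the states of all agents and their consensus controllers, and suppose

$$\chi(k+1)=F\chi(k)+\sum_jG_jd_j(k),\qquad x_i(k)=P_i\chi(k). \tag{12}$$

Call (12) a *linear consensus network* if $F^k$ converges to some $F_\infty$ and $P:=P_iF_\infty$ does not depend on $i$. The *steady-state gain* of agent $j$ is $H_j=PG_j$. No condition is imposed on orders, relative degrees or zeros.

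**Corollary 2:** A linear consensus network whose steady-state gains are all nonsingular satisfies Assumption 2 with exponentially decaying $\kappa$. Under Assumptions 1, 3 and 4, Theorem 1 applies to it.

*Proof:* Put $z=P\chi$. Since $PF=P$, we have $z(k+1)=z(k)+\sum_jH_jd_j(k)$. The polar decomposition $H_j=U_jS_j$, with $S_j$ positive definite, gives (3). Convergent matrix powers converge exponentially, and

$$x_i(k)-z(k)=P_i(F^k-F_\infty)\chi(0)+\sum_{s<k}\sum_jP_i(F^{k-1-s}-F_\infty)G_jd_j(s).$$

This gives (2). ∎

### C. EXAMPLE 3: INFLUENCE AND RANDOMNESS ARE NEEDED

A *local rule* chooses $d_i$ from the agent's own cost, measurements, ticks and coins. It *succeeds* if all positions converge almost surely to a common minimizer for all costs satisfying Assumption 1. In the following statement, measurements are exact and the clocks satisfy Assumption 3.

**Proposition 1:**

(i) Fix real numbers $\varepsilon_1,\dots,\varepsilon_n$. Some local rule succeeds on all linear consensus networks with gains $H_j=\varepsilon_jI_q$ if and only if every $\varepsilon_j$ is nonzero.

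(ii) No deterministic rule that is identical for all agents succeeds on all networks of Corollary 1. This remains true with a common clock and known $n=3$.

*Proof:* (i) Sufficiency follows from Corollary 2. If $\varepsilon_j=0$, consider the network $x_i=z$, $z(k+1)=z(k)+\sum_l\varepsilon_ld_l(k)$, with every agent ticking at every step. The law of its trajectory does not depend on $f_j$. Let the other costs be $\|s\|^2$. The choices $f_j(s)=\|s-\omega\|^2$ and $f_j(s)=\|s+\omega\|^2$ give different unique minimizers, so the rule fails for one of them.

(ii) We use an indistinguishability argument of the kind in [11]. Take three scalar first-order agents with no delays, $b_i=d_i$, identical initial values and a tick at every step. Let $\varphi(s)=s^2$ and $\psi(s)=(s-3)^2$.

In the first network the costs are $(\varphi,\varphi,\psi)$, and every agent averages with weights $(1/4,1/4,1/2)$. In the second the costs are $(\varphi,\psi,\psi)$, and the weights are $(1/2,1/4,1/4)$.

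In both networks, each cost type receives total weight $1/2$. By induction, all agents with the same cost follow the same trajectory in both networks. The minimizers are $1$ and $2$, respectively, so the rule fails on at least one network. ∎

## V. CONCLUSION

For convex costs satisfying Assumption 1, one randomized local rule solves the distributed optimization problem on every consensus network that settles and can be steered in the sense of Assumption 2. It needs no model, added messages, identifiers, balance or common clock, provided the gaps between ticks are bounded. For such networks, the existence of an exact optimization algorithm therefore follows from input–output properties of the consensus loop alone. With exact readings and exponential consensus, the asymptotic rate is within logarithmic factors of that of the centralized subgradient method. Useful finite-time bounds, the best exponent under reading noise, and persistent noise inside the consensus loop remain open.

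## REFERENCES

[1] L. Mo, J. Li, and J. Huang, "Distributed optimization algorithm for discrete-time heterogeneous multi-agent systems with nonuniform stepsizes," *IEEE Access*, vol. 7, pp. 87303–87312, 2019.

[2] P. Lin, W. Ren, and J. A. Farrell, "Distributed continuous-time optimization: Nonuniform gradient gains, finite-time convergence, and convex constraint set," *IEEE Trans. Autom. Control*, vol. 62, no. 5, pp. 2239–2253, 2017.

[3] P. Lin, W. Ren, C. Yang, and W. Gui, "Distributed continuous-time and discrete-time optimization with nonuniform unbounded convex constraint sets and nonuniform stepsizes," *IEEE Trans. Autom. Control*, 2019, doi: 10.1109/TAC.2019.2910946.

[4] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, pp. 48–61, 2009.

[5] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Trans. Autom. Control*, vol. 60, no. 3, pp. 601–615, 2015.

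[6] R. Xin, C. Xi, and U. A. Khan, "FROST—Fast row-stochastic optimization with uncoordinated step-sizes," arXiv:1803.09169.

[7] J. Zhang, L. Liu, H. Ji, and X. Wang, "Optimal output consensus of heterogeneous linear multi-agent systems over weight-unbalanced directed networks," arXiv:2111.08471.

[8] L. Liang, Y. Song, and K. Yuan, "Decentralized optimization over time-varying row-stochastic digraphs," arXiv:2512.24483.

[9] Y. Tang, "Multi-agent optimal consensus with unknown control directions," arXiv:2005.10492.

[10] G. A. Di Luna and G. Viglietta, "Computation in anonymous directed dynamic networks: Exact worst-case termination time and network-wise intractability," arXiv:2611.01761.

[11] J. M. Hendrickx and J. N. Tsitsiklis, "Fundamental limitations for anonymous distributed systems with broadcast communications," in *Proc. Allerton Conf. Commun., Control, Comput.*, 2015.

[12] B. Charron-Bost and P. Lambein-Monette, "Randomization and quantization for average consensus," in *Proc. IEEE Conf. Decis. Control*, 2018.

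[13] Y. Dieudonné, S. Dolev, F. Petit, and M. Segal, "Deaf, dumb, and chatting asynchronous robots," in *Proc. OPODIS*, 2009.

[14] A. Cornejo and F. Kuhn, "Deploying wireless networks with beeps," in *Proc. DISC*, 2010.

[15] S. U. Stich, J.-B. Cordonnier, and M. Jaggi, "Sparsified SGD with memory," in *Proc. NeurIPS*, 2018.

[16] B. Mårtensson, "The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization," *Syst. Control Lett.*, vol. 6, no. 2, pp. 87–91, 1985.

[17] O. Shamir and T. Zhang, "Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes," in *Proc. ICML*, 2013.

[18] A. Nedić and A. Ozdaglar, "Convergence rate for consensus with delays," *J. Global Optim.*, vol. 47, no. 3, pp. 437–456, 2010.
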